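# Approximate Hidden Convexity of Worst-Case Distorted Expectations under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Li and Mao showed that ambiguity can hide the non-convexity of a distorted expectation. For a concave cost and convex moment constraints, the worst-case value is unchanged when the distortion function is replaced by its convex envelope. This identity fails once the risk factors are known to be independent. We prove that, for nonnegative costs and risk factors, it survives up to an absolute constant. Let the factors form any number of independent blocks, each subject to its own convex moment constraints. For every cost that is nonnegative and concave on the nonnegative orthant, and every distortion $h$, the envelope overestimates the worst-case risk by a factor of at most 150. For every nonnegative, nondecreasing, subhomogeneous cost, a class that includes monotone norms and project durations, the factor is at most $150/(1-h(1/2))$. For these costs, worst-case CVaR with tail probability $p$ is at most $1+\delta$ times worst-case VaR with tail probability $\delta p/150$, and the order $\delta p$ is optimal. With a single block the factor is 2 for every distortion. For VaR, no polynomial-time algorithm has a better guarantee unless P = NP. The main tool is a theorem on independent mean-preserving contractions, which controls all quantiles of the cost at once.

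**Keywords:** Distributionally robust optimization, distortion risk measure, convex envelope, independence, convex order.

## 1 Introduction

In the dual theory of Yaari (1987), a random cost is evaluated by a distorted expectation $\rho_h$, where the function $h$ reweights probabilities. Value-at-Risk (VaR) is of this form, and so is the inverse S-shaped weighting of Tversky and Kahneman (1992). When the distribution of the risk factors $X$ is only known to lie in a set $\mathcal F$, the decision maker solves

$$\min_{w\in\mathcal W}R_h(w),\qquad R_h(w):=\sup_{F\in\mathcal F}\rho_h^F(f(w,X)).\tag{1.1}$$

Unless $h$ is convex, $\rho_h$ is not a convex functional. Cai et al. (2025) found that this need not matter. Suppose that $f$ is concave in $x$ and that $\mathcal F$ is given by a mean, a convex support and upper bounds on convex moments. Then $R_h=R_{h_{\rm cx}}$, where $h_{\rm cx}$ is the convex envelope of $h$. The reason is that nature can pool a group of scenarios into their barycenter without leaving $\mathcal F$.

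For VaR under mean and covariance information, this goes back to Zymler et al. (2013). Pesenti et al. (2025) extended the principle to sets closed under such pooling, and Liu et al. (2026) determined when it holds for Wasserstein balls. Asymptotic versions for sums with given marginals and unknown dependence are due to Wang et al. (2015) and Cai et al. (2018).

Pooling makes the risk factors move together. Yet independence is often the one structural fact that a modeller knows, and it is the classical assumption for ambiguous chance constraints (Nemirovski and Shapiro (2006), Ben-Tal et al. (2009), Postek et al. (2018)). A set of product distributions is generally neither convex nor closed under pooling, and the identity is false already for the cost $x_1+x_2$ (Example 4.1). This leaves open whether hidden convexity is an artifact of unrestricted dependence. The gap could conceivably grow with the number of factors, with the confidence level, or with the weight of the tails.

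The main result of this paper is that, for nonnegative data, it does none of these. For any number of independent blocks of nonnegative factors, any convex moment constraints on the blocks, any nonnegative concave cost on the orthant and any distortion,

$$R_h\le R_{h_{\rm cx}}\le150\,R_h.\tag{1.2}$$

Concavity can be weakened to monotonicity together with $f(\lambda x)\ge\lambda f(x)$ for $\lambda\in[0,1]$, at the price of dividing the constant by $1-h(1/2)$. For this larger class and a single block, the constant is 2 for every $h$. We show that 2 is the exact threshold of polynomial-time approximation for VaR, and that the class of monotone costs cannot be enlarged except by constant factors.

Two limitations should be stated at the outset. The best constant in (1.2) lies between 2 and 150, and we do not determine it. Also, (1.2) removes the non-convexity caused by $h$, but we do not claim that $R_{h_{\rm cx}}$ can always be evaluated efficiently under independence.

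The closest earlier result that we know comes from information design, where decentralized and centralized signals are compared (see also Mirzavand Boroujeni et al. (2025)). Jia et al. (2026) consider a sum of independent real variables and one threshold. If a contraction of the sum reaches the threshold with probability $p$, then independent contractions of the summands reach it with probability at least $p^2/36$. They also show that no such guarantee holds at a fixed threshold for maxima of nonnegative linear functions. We lower the threshold by a constant factor. In return we lose nothing in tail probabilities up to $1/2$, treat all thresholds with one distribution, and cover nonlinear costs, including those maxima. Their theorem allows signed variables, and ours does not imply it.

For bounded summands, the near-optimality of tail bounds from convex test functions goes back to Bentkus (2004). Our separation of one large contribution from a light remainder follows Hoffmann-Jørgensen (1974) and Hitczenko and Montgomery-Smith (2001). Their arguments use the triangle inequality, which concave costs lack. We replace it by a principle from the theory of sharp thresholds (Keevash et al. (2021)): an event that no few coordinates can make likely gains probability quickly under additional sampling. The elementary form that we need is proved here.

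The paper is organized as follows. Section 2 contains definitions and two known lemmas. Section 3 treats a single block and then independent blocks. Section 4 gives examples and limits of the results, and Section 5 concludes. The longer proofs are in Section 6, an appendix.

## 2 Distorted Expectations, Contractions and Admissible Costs

Inequalities between vectors are componentwise, and all functions are Borel.

**Definition 2.1.** A distortion function is a nondecreasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. For a random variable $L\ge0$, put

$$\rho_h(L)=\int_0^\infty g(\mathbb P(L>t))\,dt\in[0,\infty],\qquad g(r):=1-h(1-r).\tag{2.1}$$

The convex envelope $h_{\rm cx}$ is the greatest convex function below $h$.

We have $\rho_h\le\rho_{h_{\rm cx}}$, and $\rho_{h_{\rm cx}}$ is monotone and convex. The choice $h=1_{[\alpha,1]}$ gives $\mathrm{VaR}_\alpha(L)=\inf\{t:\mathbb P(L\le t)\ge\alpha\}$. Its envelope gives the Conditional Value-at-Risk $\mathrm{CVaR}_\alpha(L)=(1-\alpha)^{-1}\int_\alpha^1\mathrm{VaR}_u(L)\,du$. We write $R_{\mathrm{VaR}_\alpha}$ and $R_{\mathrm{CVaR}_\alpha}$ for the corresponding worst-case values.

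**Definition 2.2.** An integrable random vector $Y$ is a *contraction* of an integrable $X$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(X)$ for every convex $\varphi$. We write $Y\le_{\rm icx}X$ if this holds for every nondecreasing convex $\varphi$.

It is well known that $\rho_{h_{\rm cx}}$ respects the order $\le_{\rm icx}$. We use the following theorem of Strassen (1965); see also Müller and Stoyan (2002, Section 3.4).

**Lemma 2.1.** *If $V\le_{\rm icx}X$ are integrable random vectors, then they can be realized on one probability space so that $V\le\mathbb E[X\mid V]$. In particular, some contraction of $X$ dominates $V$.*

The next lemma is the univariate form of the envelope principle (Wang et al. (2015), Cai et al. (2025), Pesenti et al. (2025)). A short proof is included in Section 6.1.

**Lemma 2.2.** *For every integrable $L\ge0$ and every distortion $h$,*
$$\rho_{h_{\rm cx}}(L)=\sup\{\rho_h(Z):0\le Z,\ Z\le_{\rm icx}L\}.$$

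Our model of ambiguity is the following.

**Assumption 2.1.** The vector $X=(X_1,\dots,X_n)$ consists of blocks $X_i\in\mathbb R_+^{d_i}$, and
$$\mathcal F=\{F_1\otimes\dots\otimes F_n:F_i\in\mathcal F_i\}.$$
Each $\mathcal F_i$ is a nonempty set of integrable distributions on $\mathbb R_+^{d_i}$ that contains all contractions of its members.

This holds whenever $\mathcal F_i$ is specified by a mean, a convex support in $\mathbb R_+^{d_i}$, and any family of constraints $\mathbb E\varphi(X_i)\le0$ with $\varphi$ convex. Upper bounds on covariance, semivariance or mean absolute deviation are examples. Dependence within a block is unrestricted. The case $n=1$ contains the model of Cai et al. (2025, Section 3.1) with nonnegative support. We put $d=\sum_id_i$.

**Definition 2.3.** A cost $f:\mathbb R_+^d\to\mathbb R_+$ is *admissible* if it is nondecreasing and subhomogeneous, that is, $f(\lambda x)\ge\lambda f(x)$ for all $\lambda\in[0,1]$.

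An admissible cost satisfies $f(x)\le f(1,\dots,1)\max\{1,\|x\|_\infty\}$, so $f(X)$ is integrable.

**Example 2.1.** (i) Every nonnegative concave function on $\mathbb R_+^d$ is admissible. Indeed, a nonnegative concave function on a half-line is nondecreasing, and $f(\lambda x)\ge\lambda f(x)+(1-\lambda)f(0)$. This covers two-stage problems with cost uncertainty,
$$f(w,x)=c^\top w+\inf\{x^\top y:y\in\mathcal Y(w)\},$$
when $c^\top w\ge0$ and $\emptyset\ne\mathcal Y(w)\subseteq\mathbb R_+^d$. The production and transportation model of Cai et al. (2025) with nonnegative costs is an instance.

(ii) Finite sums, maxima and minima of admissible costs are admissible, and so are monotone norms. Makespans, longest paths in project networks and bottleneck costs are therefore included.

(iii) The shortfall $(x-1)_+$ is not admissible. □

## 3 Hidden Convexity up to a Constant Factor

All bounds below hold for each fixed decision, so we suppress $w$ until Section 3.3. By Lemma 2.2, it suffices to imitate a given $Z\le_{\rm icx}f(X)$ by a cost $f(Y)$, where $Y$ has an allowed distribution.

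### 3.1 The Case of a Single Block

Pooling is of no use for a cost that is not concave. We use *dilution* instead: a scenario that costs $K$ times more than needed is divided by $K$, and its probability is multiplied by up to $K$.

**Proposition 3.1.** *Let $X\ge0$ be an integrable random vector, let $f$ be admissible, and let $Z\ge0$ satisfy $Z\le_{\rm icx}f(X)$. Then there is a contraction $Y$ of $X$ with*
$$\mathbb P(f(Y)>t/2)\ge\mathbb P(Z>t)\quad\text{for all }t\ge0.$$

*Proof.* Write $L=f(X)$. By Lemma 2.1, we may realize $Z$ jointly with $X$ so that $Z\le\mathbb E[L\mid Z]$. Replacing $Z$ by the larger variable $\mathbb E[L\mid Z]$, we may assume that $\mathbb E[L\mid Z]=Z$. Define

$$K=\begin{cases}2L/Z,&Z>0\text{ and }2L\ge Z,\\0,&\text{otherwise},\end{cases}\qquad V=\begin{cases}X/K,&K\ge1,\\0,&K=0.\end{cases}\tag{3.1}$$

On $\{Z>0\}$,
$$\mathbb E[K\mid Z]=2-\mathbb E\big[(2L/Z)1_{\{2L<Z\}}\mid Z\big]\ge1.$$
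Let $\mathbb Q$ have density $K/\mathbb E[K\mid Z]$ on $\{Z>0\}$ and density 1 on $\{Z=0\}$. Then

$$Z\text{ has the same law under }\mathbb Q\text{ and }\mathbb P,\qquad\frac{d\mathbb Q}{d\mathbb P}\le K\ \text{ on }\{Z>0\}.\tag{3.2}$$

If $K\ge1$, subhomogeneity gives $f(V)\ge L/K=Z/2$. Since $\mathbb Q(Z>0,K=0)=0$, we have $f(V)\ge Z/2$ almost surely under $\mathbb Q$.

Let $\varphi$ be nondecreasing and convex with $\varphi(0)=0$. Then $\varphi\ge0$ on the orthant, and

$$\mathbb E_{\mathbb Q}\varphi(V)\le\mathbb E\big[K\varphi(X/K);K\ge1\big]\le\mathbb E\varphi(X).\tag{3.3}$$

So $V$ under $\mathbb Q$ is below $X$ in the order $\le_{\rm icx}$. Lemma 2.1 gives a contraction $Y\ge V$ of $X$, and $f(Y)\ge f(V)$. □

**Theorem 3.2.** *Under Assumption 2.1 with $n=1$, every admissible cost and every distortion $h$ satisfy*
$$R_h\le R_{h_{\rm cx}}\le2R_h.$$

*Proof.* The first inequality follows from $h_{\rm cx}\le h$. Let $X\sim F\in\mathcal F$ and let $Z\ge0$ satisfy $Z\le_{\rm icx}f(X)$. The vector $Y$ of Proposition 3.1 has its law in $\mathcal F$, so $R_h\ge\rho_h(f(Y))\ge\rho_h(Z)/2$ by (2.1). Take the supremum over $Z$ using Lemma 2.2, and then over $F$. □

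### 3.2 The Case of Independent Blocks

The factor $K$ in (3.1) depends on all blocks, so dilution destroys independence. One operation that preserves it is to replace each block by the average of $M$ independent copies. This divides the cost by at most $M$ and multiplies a small tail probability by at least about $M$. That imitates dilution for one size of $K$. However, $K$ may range over arbitrarily many scales, and treating them separately loses a factor equal to their number.

The way out is that the gain is usually much larger than $M$, because copies of different blocks can be combined in $M^n$ ways. The exception occurs when a single block can make the event likely on its own.

**Lemma 3.3.** *Let $X_1,\dots,X_n$ be independent and let $M\ge33$ be an integer. Let $\psi$ take values in $[0,1]$ and satisfy $\mathbb E[\psi(X)\mid X_i]\le1/M$ almost surely for every $i$. For independent copies $X^1,\dots,X^M$ of $X$, put*
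$$q=\mathbb P\big(\psi(X_1^{\sigma_1},\dots,X_n^{\sigma_n})>0\text{ for some }\sigma\in\{1,\dots,M\}^n\big).$$
*If $q\le1/2$, then $\mathbb E\psi(X)\le6qM^{-5/3}$.*

The proof is in Section 6.2. The lemma leads to the key result of the paper.

**Proposition 3.4.** *Let $X_1,\dots,X_n$ be independent, nonnegative, integrable random vectors. Let $f$ be admissible, and let $Z\ge0$ satisfy $Z\le_{\rm icx}f(X)$. Then there are independent contractions $Y_i$ of $X_i$ such that*
$$\mathbb P\big(f(Y)>t/150\big)\ge\min\{\mathbb P(Z>t),\,1/2\}\quad\text{for all }t\ge0.\tag{3.4}$$
*If $f$ is concave, the right-hand side can be replaced by $\mathbb P(Z>t)$.*

The full proof is in Section 6.3, and its idea is as follows. Call a block *decisive* in a scenario if keeping that block and resampling the others has a fair chance of reproducing the cost. Scenarios with a decisive block are imitated by diluting only that block, which needs no coordination. The remaining scenarios satisfy the hypothesis of Lemma 3.3. There, about $K^{3/4}$ copies gain a factor of about $K^{5/4}$ in probability, where only $K$ is needed. The resources used and the probabilities to be accounted for then both decay like $K^{-1/4}$, and they can be summed over geometric scales.

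**Theorem 3.5.** *Let Assumption 2.1 hold with any $n$, and let $h$ be any distortion.*

*(i) If $f:\mathbb R_+^d\to\mathbb R_+$ is concave, then $R_h\le R_{h_{\rm cx}}\le150R_h$.*

*(ii) If $f$ is admissible and $h(1/2)<1$, then*
$$R_h\le R_{h_{\rm cx}}\le\frac{150}{1-h(1/2)}R_h.$$

*Proof.* Let $X\sim F\in\mathcal F$ and let $Z\ge0$ satisfy $Z\le_{\rm icx}f(X)$. The vector $Y$ of Proposition 3.4 has its law in $\mathcal F$. In case (i), (2.1) gives $\rho_h(f(Y))\ge\rho_h(Z)/150$. In case (ii), we have $g(\min\{r,1/2\})\ge g(1/2)g(r)$, because $0\le g\le1$. Hence
$$\rho_h(f(Y))=\frac1{150}\int_0^\infty g\big(\mathbb P(f(Y)>t/150)\big)\,dt\ge\frac{1-h(1/2)}{150}\,\rho_h(Z).$$
Take the supremum over $Z$ using Lemma 2.2, and then over $F$. □

In (ii) the constant is 150 for $\mathrm{VaR}_\alpha$ with $\alpha>1/2$. The Tversky–Kahneman function with parameter $\gamma$ has $h(1/2)=2^{1-\gamma-1/\gamma}\le1/2$, so its constant is at most 300.

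### 3.3 Consequences for Chance Constraints and Optimization

The constant can be moved from the cost to the risk level.

**Corollary 3.6.** *Under Assumption 2.1, for every admissible cost, $p\in(0,1)$ and $\delta\in(0,1]$,*
$$R_{\mathrm{VaR}_{1-p}}\le R_{\mathrm{CVaR}_{1-p}}\le(1+\delta)\,R_{\mathrm{VaR}_{1-\delta p/150}}.\tag{3.5}$$

*Proof.* Put $q=\delta p/150$ and $s=R_{\mathrm{VaR}_{1-q}}$, and assume $s<\infty$. Let $L=f(X)$ under some $F\in\mathcal F$. Since $\mathrm{VaR}_u(L)\le s$ for $u\le1-q$, Theorem 3.5(ii) gives
$$\mathbb E(L-s)_+\le\int_{1-q}^1\mathrm{VaR}_u(L)\,du=q\,\mathrm{CVaR}_{1-q}(L)\le150qs=\delta ps.$$
Therefore $\mathrm{CVaR}_{1-p}(L)\le s+\mathbb E(L-s)_+/p\le(1+\delta)s$. □

Thus the CVaR approximation of an ambiguous chance constraint accepts every decision that meets the true constraint with relative margin $\delta$ and risk $\delta p/150$. This holds uniformly in the dimension and the moment information.

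**Corollary 3.7.** *Let $\mathcal W$ be convex and let $f(\cdot,x)$ be convex for each $x$. Suppose that for all $w$ the hypotheses of Theorem 3.2, or of the same part of Theorem 3.5, hold with constant $C$.*

*(i) The function $R_{h_{\rm cx}}$ is convex, and each of its minimizers $\bar w$ satisfies $R_h(\bar w)\le C\inf_wR_h(w)$.*

*(ii) Suppose also that $f(w,\cdot)$ is convex and that each $\mathcal F_i$ has a member $F_i^*$ of which all others are contractions. Then*
$$R_{h_{\rm cx}}(w)=\rho_{h_{\rm cx}}^{F^*}(f(w,X)),\qquad F^*=F_1^*\otimes\dots\otimes F_n^*.$$

*Proof.* The function $R_{h_{\rm cx}}$ is a supremum of convex functions. Also $R_h(\bar w)\le R_{h_{\rm cx}}(\bar w)\le R_{h_{\rm cx}}(w)\le CR_h(w)$ for every $w$.

For (ii), couple the blocks independently so that $X=\mathbb E[X^*\mid X]$ with $X^*\sim F^*$. Jensen's inequality gives $f(w,X)\le_{\rm icx}f(w,X^*)$. □

Part (ii) applies to scalar blocks with known mean and range, where $F_i^*$ has two atoms. It also applies with a bound on the mean absolute deviation, where $F_i^*$ has at most three (Postek et al. (2018)). In these cases (1.1) reduces, up to the factor $C$, to an ordinary convex stochastic program under an explicit product distribution.

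## 4 Examples and Limits of the Results

Throughout this section $p=1-\alpha$.

**Example 4.1.** (Independence destroys the exact identity) Let $X_1\in[0,1]$ have mean $p$, and let $X_2\ge0$ be independent of it with mean $\delta p$, where $0<\delta\le1$. Take $f(x)=x_1+x_2$.

Choose $X_1$ Bernoulli, and let $X_2$ equal $\delta p/\eta$ with probability $\eta$ and 0 otherwise. Letting $\eta\downarrow0$ shows that $R_{\mathrm{CVaR}_\alpha}\ge1+\delta$. On the other hand, for $t>1$ and every allowed law, Markov's inequality and convexity in $X_1$ give
$$\mathbb P(X_1+X_2>t)\le\mathbb E\frac{\delta p}{t-X_1}\le\delta p\Big(\frac{1-p}{t}+\frac{p}{t-1}\Big).\tag{4.1}$$

For $\delta=1$ and $t=1+\sqrt p$, the right-hand side equals $p$. Hence $R_{\mathrm{VaR}_\alpha}\le1+\sqrt p$, and the constant in Theorem 3.5(i) cannot be below 2. Subtracting $1+\sqrt p$ from $f$ shows that no multiplicative bound holds for costs of both signs.

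For $p\le\delta<1/2$ and $t=1+\delta/2$, the right-hand side of (4.1) is at most $3\delta p$. So $R_{\mathrm{VaR}_{1-3\delta p}}\le1+\delta/2$, while $R_{\mathrm{CVaR}_{1-p}}\ge1+\delta$. The order $\delta p$ in (3.5) is therefore optimal. □

**Example 4.2.** (The factor 2 is attained) Keep these marginal constraints with $\delta=1$, regard $(X_1,X_2)$ as one block, and take $f(x)=\max\{x_1,x_2\}$. The same distributions give $R_{\mathrm{CVaR}_\alpha}\ge2$. Since $\mathbb P(f(X)>1)=\mathbb P(X_2>1)\le p$, we have $R_{\mathrm{VaR}_\alpha}\le1$. So Theorem 3.2 is sharp at every level $\alpha$. □

**Example 4.3.** (Theorem 3.5(ii) must depend on $h$) Let $X_1,\dots,X_n\in[0,1]$ be independent with means $1/n$, and take $f(x)=\max_ix_i$ and $\alpha=2^{-n}$. Bernoulli variables give $R_{\mathrm{CVaR}_\alpha}\ge1-1/e$. But $\mathbb P(X_i\le2/n)\ge1/2$ always, so $R_{\mathrm{VaR}_\alpha}\le2/n$. □

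Among nonnegative monotone costs, subhomogeneity is necessary up to the constant.

**Proposition 4.1.** *Fix $\alpha\in(0,1)$, and let $f:\mathbb R_+^d\to\mathbb R_+$ be nondecreasing. If $R_{\mathrm{CVaR}_\alpha}\le CR_{\mathrm{VaR}_\alpha}$ for every single-block set satisfying Assumption 2.1, then $f(\lambda x)\ge\lambda f(x)/C$ for all $x$ and all $\lambda\in(0,1]$.*

*Proof.* Take all laws on the segment from 0 to $x$ with mean $\lambda px$. The law on the endpoints gives $R_{\mathrm{CVaR}_\alpha}\ge\lambda f(x)$. Markov's inequality gives $R_{\mathrm{VaR}_\alpha}\le f(\lambda x)$. □

Finally, for a single block, no efficient method has a better guarantee than the envelope.

**Theorem 4.2.** *Fix a rational $\alpha\in(0,1)$. Consider instances of $\min_{w\in\mathcal W}R_{\mathrm{VaR}_\alpha}(w)$ with rational data in which*

- *$\mathcal W$ is a nonempty polytope in the nonnegative orthant, given by linear inequalities;*
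- *$f(w,x)=\max_kw^\top A_kx$ for a finite list of nonnegative matrices $A_k$;*
- *$\mathcal F$ consists of all laws on $[0,1]^d$ with a given mean $m$.*

*One linear program of polynomial size gives a decision within a factor 2 of the optimum. Unless P = NP, no polynomial-time algorithm achieves a factor $2-\varepsilon$ for any fixed $\varepsilon>0$.*

The proof is in Section 6.4.

## 5 Conclusion

For nonnegative concave costs of nonnegative risk factors, the convex envelope describes worst-case distorted expectations up to an absolute constant, even when the factors are independent. A decision maker with a non-convex distortion can then adopt its risk-averse envelope at a bounded relative loss, whatever the dimension. The same is true for admissible costs when $h(1/2)$ is bounded away from 1. Two questions remain open. One is the best constant under independence. The other is to identify the concave costs for which the convex relaxation over product distributions can be approximated efficiently.

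## 6 Appendix

### 6.1 Proof of Lemma 2.2

If $Z\le_{\rm icx}L$, then $\rho_h(Z)\le\rho_{h_{\rm cx}}(Z)\le\rho_{h_{\rm cx}}(L)$.

For the converse, note that $\bar g(r)=1-h_{\rm cx}(1-r)$ is the least concave majorant of $g$. It is nondecreasing and continuous on $(0,1]$. By monotone convergence, it suffices to treat simple $L$. In law, $L=\sum_jc_j1_{\{\xi<r_j\}}$ with $c_j>0$ and $\xi$ uniform on $(0,1)$.

Given $\varepsilon>0$, choose $\lambda_j,a_j,b_j\in[0,1]$ with
$$\lambda_ja_j+(1-\lambda_j)b_j=r_j,\qquad\lambda_jg(a_j)+(1-\lambda_j)g(b_j)\ge\bar g(r_j)-\varepsilon.$$
Put
$$Z=\sum_jc_j\big(\lambda_j1_{\{\xi<a_j\}}+(1-\lambda_j)1_{\{\xi<b_j\}}\big).$$
Both $Z$ and $L$ are nonincreasing in $\xi$. For every $u$, concavity of $r\mapsto\min\{u,r\}$ gives $\mathbb E[Z;\xi<u]\le\mathbb E[L;\xi<u]$. Hence $Z\le_{\rm icx}L$. Comonotonic additivity gives $\rho_h(Z)\ge\rho_{h_{\rm cx}}(L)-\varepsilon\sum_jc_j$. □

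### 6.2 Proof of Lemma 3.3

Put $\mu=\mathbb E\psi(X)\le1/M$, and assume $\mu>0$. Let $\psi(X)=\sum_{S\subseteq\{1,\dots,n\}}\psi_S(X_S)$ be the decomposition of Hoeffding (1948). Here $\psi_\emptyset=\mu$, each $\psi_S$ has mean zero in each of its arguments, and $\sum_S\mathbb E\psi_S^2=\mathbb E\psi^2\le\mu$.

We first bound the linear part. Put
$$\ell=\sum_i\psi_{\{i\}}(X_i),\qquad v=\mathbb E\ell^2.$$
The summands $\psi_{\{i\}}=\mathbb E[\psi\mid X_i]-\mu$ are independent, centered and bounded in absolute value by $1/M$. Thus $\mathbb E\ell^4\le3v^2+v/M^2$. By Hölder's inequality and $\psi^{4/3}\le\psi$,
$$v=\mathbb E[\psi\ell]\le\mu^{3/4}(3v^2+v/M^2)^{1/4}.$$
So $u=v/\mu$ satisfies $u(u^2-3\mu)\le M^{-2}$, which implies
$$u\le\sqrt{3\mu}+M^{-2/3}.\tag{6.1}$$

Now let $T=M^{-n}\sum_\sigma\psi(X_1^{\sigma_1},\dots,X_n^{\sigma_n})$. Then $\mathbb ET=\mu$ and $\mathbb P(T>0)=q$. After expanding $\psi$, terms with different sets $S$, or with different choices of copies on $S$, are orthogonal. Therefore
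$$\operatorname{Var}T=\sum_{S\ne\emptyset}M^{-|S|}\,\mathbb E\psi_S^2\le\mu\Big(\frac uM+\frac1{M^2}\Big).$$

The Cauchy–Schwarz inequality gives $\mu^2\le q(\mu^2+\operatorname{Var}T)$. Put $\theta=q/(1-q)\le\min\{1,2q\}$. Using (6.1) and $\theta\sqrt{3\mu}/M\le\mu/4+3\theta^2/M^2$, we obtain
$$\mu\le\theta\Big(\frac{\sqrt{3\mu}}M+M^{-5/3}+M^{-2}\Big)\le\frac\mu4+\theta\big(M^{-5/3}+4M^{-2}\big).$$
Since $M^{1/3}>3.2$, the last bracket is at most $\frac94M^{-5/3}$. Hence $\mu\le3\theta M^{-5/3}\le6qM^{-5/3}$. □

### 6.3 Proof of Proposition 3.4

We use $L,Z,K,V$ and $\mathbb Q$ from the proof of Proposition 3.1. In particular, $\mathbb E[L\mid Z]=Z$, and $K$ and $V$ are functions of $(X,Z)$. For $j=0,1,2,\dots$, put
$$D_j=\{16^j\le K<16^{j+1}\},\qquad M_j=33\cdot8^j.$$

**Step 1. Construction.** Take the following mutually independent objects:

- for each block $i$ and each $l=1,\dots,8$, a sample $\Xi^{i,l}$ from the law of $(X,Z)$ under $\mathbb Q$;
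- for each $j\ge0$, samples $X^{j,1},\dots,X^{j,M_j}$ from the law of $X$ under $\mathbb P$.

Let $V_i^l$ be block $i$ of the vector $V$ computed from $\Xi^{i,l}$. Define
$$U_i=\mathbb EX_i+\sum_{l=1}^8V_i^l+\sum_{j\ge0}16^{-j}\sum_{k=1}^{M_j}X_i^{j,k}.\tag{6.2}$$
The blocks $U_1,\dots,U_n$ are independent. The coefficients in (6.2) add up to $1+8+33\sum_j2^{-j}=75$.

Each of $\mathbb EX_i$, $V_i^l$ and $X_i^{j,k}$ is below $X_i$ in the order $\le_{\rm icx}$; for $V_i^l$ this is (3.3). By Jensen's inequality, $U_i/75\le_{\rm icx}X_i$. Applying Lemma 2.1 separately to each block gives independent contractions $Y_i\ge U_i/75$ of $X_i$. Then $f(Y)\ge f(U)/75$. None of this depends on $t$.

Fix $t\ge0$, and put
$$r=\mathbb P(Z>t),\qquad q=\mathbb P(f(U)>t/2).$$
To prove (3.4), it suffices to assume $q<1/2$ and show that $r\le q$.

**Step 2. Decisive blocks.** Let $X_{-i}$ denote the blocks other than $i$, and put
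$$G_i(x_i,y)=\mathbb P\big(f(x_i,X_{-i})\ge y\big).$$
On $D_j$, call block $i$ *decisive* if $G_i(X_i,L)\ge1/M_j$. Let $E$ be the event that $K\ge1$ and some block is decisive. By (3.2),
$$r=a+b,\qquad a=\mathbb Q(\{Z>t\}\cap E),\qquad b=\mathbb Q(\{Z>t\}\setminus E).$$

**Step 3. Scenarios with a decisive block.** Say that the pair $(i,l)$ *succeeds* if, in the sample $\Xi^{i,l}$, we have $Z>t$ and block $i$ is decisive. These events are independent, and by the union bound their probabilities add up to at least $8a$. So some pair succeeds with probability at least $1-e^{-8a}$.

Condition on all the samples $\Xi^{i,l}$, and suppose that some pair succeeds. Choose the first such pair $(i,l)$. Let $x_i,y,\kappa,z$ be the values of $X_i,L,K,Z$ in that sample, and let $j$ satisfy $16^j\le\kappa<16^{j+1}$.

The vectors $X^{j,k}$ are independent of the conditioning, and $G_i(x_i,y)\ge1/M_j$. So with probability at least $1-(1-1/M_j)^{M_j}\ge1-1/e$, there is a $k$ with $f(x_i,X_{-i}^{j,k})\ge y$. Since $V_i^l=x_i/\kappa$ and $16^{-j}\ge1/\kappa$, (6.2) gives $U\ge(x_i,X_{-i}^{j,k})/\kappa$. Admissibility then yields
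$$f(U)\ge y/\kappa=z/2>t/2.$$
Consequently,
$$q\ge(1-1/e)(1-e^{-8a}).$$

As $q<1/2$, this gives $1-e^{-8a}<0.8$, that is, $8a<\ln5$. On $[0,\ln5]$, concavity gives $1-e^{-s}\ge0.8s/\ln5$. Hence
$$a\le\frac{\ln5}{6.4\,(1-1/e)}\,q\le0.4\,q.\tag{6.3}$$

**Step 4. Scenarios without a decisive block.** Put $B_j=(\{Z>t\}\cap D_j)\setminus E$. By (3.2),
$$b\le\sum_{j\ge0}16^{j+1}\,\mathbb P(B_j).\tag{6.4}$$

On $B_j$ we have $L=KZ/2>16^jt/2$. We may therefore choose a version $\psi_j(x)$ of $\mathbb P(B_j\mid X=x)$ that takes values in $[0,1]$ and vanishes unless $f(x)>16^jt/2$.

For every $i$, the event $B_j$ is contained in $\{G_i(X_i,L)<1/M_j\}$. Under $\mathbb P$ the blocks are independent, so $G_i(X_i,y)=\mathbb P(L\ge y\mid X_i)$. Any real random variable $W$ with $G(y)=\mathbb P(W\ge y)$ satisfies $\mathbb P(G(W)<\gamma)\le\gamma$. Applying this conditionally on $X_i$ gives
$$\mathbb E[\psi_j(X)\mid X_i]=\mathbb P(B_j\mid X_i)\le1/M_j.$$

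Suppose that some selection $x=(X_1^{j,\sigma_1},\dots,X_n^{j,\sigma_n})$ has $\psi_j(x)>0$. Then $U\ge16^{-j}x$, and so $f(U)\ge16^{-j}f(x)>t/2$. Such a selection therefore exists with probability at most $q<1/2$. Lemma 3.3 and $33^{5/3}>337$ give
$$\mathbb P(B_j)\le6qM_j^{-5/3}\le\frac{6q}{337\cdot32^j}.$$
Substituting in (6.4),
$$b\le\frac{96q}{337}\sum_{j\ge0}2^{-j}=\frac{192}{337}\,q\le0.57\,q.\tag{6.5}$$

By (6.3) and (6.5), $r=a+b\le q$. This proves (3.4).

**Step 5. Concave costs.** Only the case $r>1/2$ remains. Since $U\ge\mathbb EX$, Jensen's inequality gives
$$f(U)\ge f(\mathbb EX)\ge\mathbb EL=\mathbb EZ>tr\ge t/2.$$
So $q=1$. □

### 6.4 Proof of Theorem 4.2

By Corollary 3.7, a minimizer of $R_{\mathrm{CVaR}_\alpha}$ is within a factor 2 of the optimum. Since $f$ is convex in $x$, laws on the vertices of the cube suffice for this relaxation. The formula of Rockafellar and Uryasev (2000), the minimax theorem and linear programming duality turn it into
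$$\min_{w\in\mathcal W,\,\beta,\,s,\,y}\ \beta+\frac{s+y^\top m}{1-\alpha}$$
subject to
$$s\ge\sum_i(-y_i)_+,\qquad s+\beta\ge\sum_i\big((A_k^\top w)_i-y_i\big)_+\quad\text{for all }k.$$
This is a linear program of polynomial size.

For hardness we use the theorem of Dinur et al. (2005). For every $k\ge3$ and $\eta>0$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within a factor $k-1-\eta$.

Suppose that an algorithm achieves the factor $2-\varepsilon$. Put $p=1-\alpha$, and fix $k\ge3$ with $3/k<\varepsilon$ and $p/(k-2)\le\alpha$. Given a $k$-uniform hypergraph with $d$ vertices and at least one edge, and an integer $T\in\{1,\dots,d\}$, take
$$f(w,x)=\max_vw_vx_v,\qquad m_v=\nu:=\frac p{(k-2)T},$$
$$\mathcal W=\Big\{w\in[0,k]^d:\sum_{v\in e}w_v\ge2k-3\text{ for every edge }e\Big\}.$$
For every $w\in\mathcal W$, the set $S(w)=\{v:w_v\ge2-3/k\}$ is a vertex cover.

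Let $T$ be the size of a minimum cover. Put $w_v=k-2$ on such a cover and $w_v=1$ elsewhere. This $w$ is feasible, and under every law in $\mathcal F$, Markov's inequality gives
$$\mathbb P(f(w,X)>1)\le T(k-2)\nu=p.$$
The optimal value is thus at most 1. So the algorithm returns $\hat w$ with $R_{\mathrm{VaR}_\alpha}(\hat w)<2-3/k$.

Suppose that $|S(\hat w)|>(k-2)T$. Choose $(k-2)T+1$ vertices of $S(\hat w)$. Let their coordinates be indicators of disjoint events of probability $\nu$, which is possible because $p+\nu\le1$. Let all other coordinates equal $\nu$. This law lies in $\mathcal F$ and gives $\mathbb P(f(\hat w,X)\ge2-3/k)>p$. Then $R_{\mathrm{VaR}_\alpha}(\hat w)\ge2-3/k$, a contradiction.

Hence $|S(\hat w)|\le(k-2)T$. Running the algorithm for every $T$ and keeping the smallest cover gives a polynomial-time $(k-2)$-approximation for vertex cover. This implies P = NP. □
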